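# Fitting Mixtures of All Trees: Tight Bounds for Large Alphabets under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of all trees (MoAT) has a tractable likelihood and no graph to select, which suggests that fitting it avoids the difficulty of structure learning. We study how well a MoAT on $n$ variables with $q$ values each can be fitted to worst-case data in polynomial time. If the univariate marginals are fixed to their empirical values, a convex program comes within one bit per variable of the best log-likelihood. If they are learned, we recover half of the best improvement over the independent model, less $O(n+\log^2 q)$ bits. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, both constants, one bit and one half, are optimal over large constant alphabets. From $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone, an error of $\Omega(n\log q)$ bits is unavoidable for large $q$ when the marginals are learned.

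## 1 INTRODUCTION

Trees are unusual among graphical models in that the maximum-likelihood model can be found in polynomial time (Chow and Liu, 1968). Modest extensions lose this property, including polytrees (Dasgupta, 1999) and networks of treewidth two (Srebro, 2001). An appealing response is to average over structures instead of choosing one. The MoAT model of Selvam, Zhang and Van den Broeck (2023) mixes all $n^{n-2}$ trees with shared parameters, as do the earlier ensembles of trees of Meilă and Jaakkola (2000) and the tree-averaged copulas of Kirshner (2007). Selvam et al. train by gradient descent, obtain strong density estimates, and count the absence of structure learning among the model's advantages. Their hardness results concern inference only. Related ensembles are also fitted by local methods (Lin et al., 2009; Arvaniti and Claassen, 2013). Likelihood maximization is known to be hard for determinantal point processes (Grigorescu et al., 2022), but we know of no earlier approximation guarantee or inapproximability result for MoAT.

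In this work, we determine how far any training algorithm can go on large alphabets. Following Srebro (2001), we measure a model by its *gain* in log-likelihood over the independent model. We call a MoAT *calibrated* if its univariate marginals equal those of the data. The Chow–Liu tree is calibrated, and Selvam et al. initialize their marginals from the data. Write $\mathrm{OPT}_{\rm cal}$ and $\mathrm{OPT}$ for the best gain with and without calibration.

| Models | Gain achievable in polynomial time | Gain that is hard to achieve |
|---|---|---|
| calibrated | $\mathrm{OPT}_{\rm cal}-n$ | $\mathrm{OPT}_{\rm cal}-(1-\varepsilon)n$ |
| all | $\frac12\mathrm{OPT}-O(n+\log^2q)$ | $(\frac12+\varepsilon)\mathrm{OPT}-c_\varepsilon\, n\log q$ |

The last column holds for every sufficiently large fixed $q$, assuming the Unique Games Conjecture (UGC) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. With $\frac23$ in place of $\frac12$, the second lower bound does not need UGC. Both lower bounds arise because the continuous parameters can encode an ordering of the variables. An ordering encoded by the edge weights is worth up to one bit per variable. An ordering encoded by the univariate marginals can be worth $\Omega(\log q)$ bits per variable.

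Section 2 compares MoAT with models in which every variable picks a parent independently. Section 3 gives the algorithms, and Section 4 gives the matching lower bounds. Three longer proofs are in the appendix.

## 2 MIXTURES OF TREES AND MIXTURES OF PARENTS

In this section, we define the learning problem and bound the MoAT likelihood from both sides. Logarithms are in base 2, and all constants hidden by $O(\cdot)$ are absolute.

### 2.1 The Learning Problem

Let $V$ be a set of $n\ge2$ variables with a common alphabet $\Sigma$ of size $q$. For numbers $c_e\ge0$ on the edges of the complete graph on $V$, put $\tau(c)=\sum_T\prod_{e\in T}c_e$, where $T$ ranges over spanning trees. By the Matrix Tree Theorem, $\tau(c)$ is the determinant of a positive semidefinite matrix that is linear in $c$. Hence $\log\tau$ is concave.

A MoAT has weights $w_e\ge0$ with $\tau(w)>0$, distributions $P_v$ on $\Sigma$, and tables $P_{uv}$ with marginals $P_u$ and $P_v$. Put $\mu_w(T)=\prod_{e\in T}w_e/\tau(w)$ and $P_{v|u}(b\mid a)=P_{uv}(a,b)/P_u(a)$. For any choice of root $r$, the likelihood is

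$$M(\mathbf x)=\sum_T\mu_w(T)\,P_r(x_r)\prod_{v\ne r}P_{v|\mathrm{pa}_T(v)}\big(x_v\mid x_{\mathrm{pa}_T(v)}\big).\tag{1}$$

It is zero if some $P_v(x_v)=0$. By continuity, when proving upper bounds we may assume that all $w_e$ and all $P_v(a)$ are positive. For a calibrated model, we first discard the unobserved values of each variable.

The input is a list of complete assignments, with empirical distribution $D$ and marginals $D_v$. Define

$$\operatorname{gain}(M)=\mathbb E_{\mathbf x\sim D}\log\frac{M(\mathbf x)}{\prod_vD_v(x_v)} .$$

$\mathrm{OPT}$ is the supremum of the gain over all MoATs, and $\mathrm{OPT}_{\rm cal}$ is the supremum over those with $P_v=D_v$ for all $v$. A learner must output a MoAT. Polynomial time means polynomial in $n$, $q$ and the number of assignments. For a calibrated model, (1) gives

$$\operatorname{gain}(M)=\mathbb E_D\log\frac{\tau\big((w_es_e(\mathbf x))_e\big)}{\tau(w)},\qquad s_{uv}(\mathbf x)=\frac{P_{uv}(x_u,x_v)}{D_u(x_u)D_v(x_v)} .\tag{2}$$

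We use the transfer current theorem (Burton and Pemantle, 1993). Let $L$ be the Laplacian of $w$ and $L^+$ its pseudoinverse. Let $Y$ be the Gram matrix of the vectors $\psi_{uv}=\sqrt{w_{uv}}\,(L^+)^{1/2}(\mathbf 1_u-\mathbf 1_v)$. Then $Y$ is an orthogonal projection, and $\Pr_{T\sim\mu_w}[S\subseteq T]=\det Y_S$ for every edge set $S$. We write $\ell_e=Y_{ee}=\Pr[e\in T]$, so $\sum_e\ell_e=n-1$.

### 2.2 Two-Sided Bounds on the Likelihood

A system of *parent weights* gives each $v\ne r$ a probability vector $(\lambda_{vu})_{u\ne v}$. For such a system, put

$$\phi_v(\mathbf x)=\frac{1}{D_v(x_v)}\sum_u\lambda_{vu}P_{v|u}(x_v\mid x_u).$$

The sum is a mixture transition distribution in the sense of Raftery (1985). Parts (a) and (b) of the next lemma are classical; see Grimmett (1976) for a bound like (a).

**Lemma 1.** (a) If $\sum_ec_e=n-1$, then $\tau(c)\le2^{n-1}$. (b) $\mu_w(T)\le\prod_{e\in T}\ell_e$. (c) For every MoAT and every root $r$, there are parent weights with
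$$\operatorname{gain}(M)\le n-1+\sum_{v\ne r}\mathbb E_D\log\phi_v .$$

*Proof.* A tree is determined by the parents of its non-root vertices, so $\tau(c)\le\prod_{v\ne r}\sum_uc_{uv}$. These $n-1$ factors sum to at most $2(n-1)$, so their product is at most $2^{n-1}$. Part (b) is Hadamard's inequality for $Y_T$.

For (c), insert (b) into (1) and extend the sum to all choices of parents. With $\lambda_{vu}=\ell_{uv}/\sum_{u'}\ell_{u'v}$, the estimate used for (a) gives
$$M(\mathbf x)\le2^{n-1}P_r(x_r)\prod_{v\ne r}\sum_u\lambda_{vu}P_{v|u}(x_v\mid x_u).$$
The root contributes $-\mathrm{KL}(D_r\|P_r)\le0$ to the gain. ∎

The converse holds, without the factor $2^{n-1}$, when the parent weights respect an ordering.

**Lemma 2.** Fix consistent positive marginals and tables, and an ordering of $V$ that starts at $r$. Suppose that $\lambda_{vu}>0$ only if $u$ precedes $v$. Then one can compute edge weights for which
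$$\operatorname{gain}(M)\ge-1-\mathrm{KL}(D_r\|P_r)+\sum_{v\ne r}\mathbb E_D\log\phi_v .$$

*Proof.* Number the vertices $1,\dots,n$ in order. For $u<v$ put $w_{uv}=\lambda_{vu}\theta^v$, where $\theta=n^{-n}$. For each $j\ge2$, a spanning tree has at least $n-j+1$ edges whose later endpoint is $j$ or higher. So its exponent of $\theta$ is at least $2+\dots+n$, with equality exactly when every $v\ge2$ has one earlier neighbor.

Every choice of one earlier neighbor per vertex is a tree, and these trees have total weight $\theta^{2+\dots+n}$. All other trees together weigh at most $\theta n^{n-2}\le1$ times as much. Each tree of the first kind therefore has $\mu_w(T)\ge\frac12\prod_{v\neq r}\lambda_{v,\mathrm{pa}_T(v)}$. Sum (1) over these trees. ∎

Consistency of the tables appears to restrict the kernels $P_{v|u}$. Free marginals nearly remove this restriction along any one ordering.

**Lemma 3.** Fix a symbol $\bot\in\Sigma$ and levels $h:V\to\{0,\dots,t\}$. For each pair with $h(u)<h(v)$, let $\kappa_{vu}$ be any Markov kernel on $\Sigma$. There are consistent marginals and tables with $P_v(\bot)\ge\frac12$ and $P_v(b)\ge(2q)^{-t-1}$ for all $v,b$, such that each of these pairs satisfies
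$$P_{v|u}(b\mid a)\ge\tfrac12\kappa_{vu}(b\mid a)\ \text{ for } a,b\ne\bot,\qquad P_{v|u}(b\mid a)\ge\tfrac12P_v(b)\ \text{ for all }a,b .$$

*Proof.* Put $P_v(b)=(2q)^{h(v)-t-1}$ for $b\ne\bot$, and give the remaining mass to $\bot$. Consider the table equal to $P_u(a)\kappa_{vu}(b\mid a)$ for $a,b\ne\bot$ and zero elsewhere. Its row sums are at most $P_u(a)$, and its column sums are at most $q(2q)^{h(u)-t-1}\le P_v(b)$. Complete it to a coupling by adding the outer product of the row and column deficits, divided by their common total. Let $P_{uv}$ be the average of this coupling and $P_u\otimes P_v$. Use product tables within a level. ∎

Below, if two kernels are assigned to the same parent, we add their weights and mix the kernels in proportion.

## 3 EFFICIENT APPROXIMATE LEARNING

In this section, we give the two algorithms. Each begins with a concave maximization.

### 3.1 Calibrated Models

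**Theorem 1.** A calibrated MoAT with gain at least $\mathrm{OPT}_{\rm cal}-n$ can be found in deterministic polynomial time.

*Proof.* Consider the polytope of pairs $(w,C)$ in which $w\ge0$, $\sum_ew_e=n-1$, and each $C_{uv}$ is a nonnegative table with marginals $w_{uv}D_u$ and $w_{uv}D_v$. On it, define the concave function
$$\Phi(w,C)=\mathbb E_D\log\tau\left(\Big(\frac{C_{uv}(x_u,x_v)}{D_u(x_u)D_v(x_v)}\Big)_{uv}\right).$$
A calibrated model $M$ gives the feasible point $(\ell_e,\ell_eP_e)_e$. By (2) and Lemma 1(b), its value is at least $\operatorname{gain}(M)$. Conversely, a feasible point with $w>0$ gives a calibrated model with weights $w$ and tables $C_e/w_e$. By Lemma 1(a), its gain is $\Phi-\log\tau(w)\ge\Phi-(n-1)$.

It remains to maximize $\Phi$ within 1. Shrink the polytope by the factor $1-\frac1{4n}$ toward the point with $w_{uv}=2/n$ and $C_{uv}=w_{uv}D_u\otimes D_v$. Since $\tau$ is monotone and homogeneous of degree $n-1$, the maximum drops by less than $\frac12$. On the smaller polytope, $w>0$ and every reduced Laplacian occurring in $\Phi$ has least eigenvalue at least $1/(2n^2)$. So $\Phi$ has a polynomially bounded gradient, and the ellipsoid method maximizes it within $\frac12$ in polynomial time. ∎

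### 3.2 General Models

**Theorem 2.** A MoAT with gain at least $\frac12\mathrm{OPT}-O(n+\log^2q)$ can be found in deterministic polynomial time.

*Proof.* We first ignore acyclicity, and then restore it with the usual random ordering. Fix a root $r$. For each $v\ne r$, let $\Gamma_v$ be the maximum of
$$\mathbb E_D\log(1+R_v),\qquad R_v(\mathbf x)=\sum_{u\ne v}\frac{\lambda_{vu}\kappa_{vu}(x_v\mid x_u)}{D_v(x_v)},$$
over probability vectors $\lambda_v$ and Markov kernels $\kappa_{vu}$. This is a concave program in the products $\lambda_{vu}\kappa_{vu}(b\mid a)$, and we solve it within 1. Since $1+R_v\le2/D_v(x_v)$, we have $\Gamma_v\le\log2q$. By Lemma 1(c), $\mathrm{OPT}\le n+\sum_{v\ne r}\Gamma_v$.

Let $t$ be a power of two in $[\log2q,\,2\log2q]$. Put $h(r)=0$, and give the other vertices pairwise independent uniform levels in $\{1,\dots,t\}$. Independently, choose $\bot\in\Sigma$ uniformly. For $v\neq r$, give each $u$ with $h(u)<h(v)$ the parent weight $\lambda_{vu}/2$ and the kernel $\kappa_{vu}$. Give the remaining weight, at least $\frac12$, to $r$ with the constant kernel $D_v$. Build a MoAT using Lemmas 3 and 2.

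Let $S_v$ be the sum of those terms of $R_v$ for which $h(u)<h(v)$ and $\bot\notin\{x_r,x_u,x_v\}$. By Lemma 3, $\phi_v\ge(1+S_v)/4$ whenever $x_r\ne\bot$. If $x_r=\bot$, then $S_v=0$ and $\phi_v\ge\frac12(2q)^{-t-1}$. Thus
$$\log\phi_v\ge\log(1+S_v)-2-\mathbf 1[x_r=\bot]\,(t+1)\log2q .$$
The last term has expectation $O(\log^2(2q)/q)=O(1)$.

For fixed $\mathbf x$, each term of $R_v$ is kept with probability at least $p=\frac12-\frac1{2t}-\frac3q$. When $R_v>0$, concavity gives $\log(1+S_v)\ge(S_v/R_v)\log(1+R_v)$. So the expectation of $\log(1+S_v)$ is at least $p\log(1+R_v)$. Since $(\frac12-p)\log2q=O(1)$, each $v\ne r$ contributes at least $\Gamma_v/2-O(1)$ in expectation. Finally, $\mathrm{KL}(D_r\|P_r)\le(t+1)\log2q$.

The expected gain is therefore as claimed. The sample space has polynomial size, so we can try every outcome. ∎

## 4 ON THE HARDNESS OF LEARNING

In this section, we show that the constants in Theorems 1 and 2 cannot be improved under the stated assumptions. The results also apply to randomized learners that succeed with probability $2/3$.

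### 4.1 Sparse Ordering Problems

Both reductions start from maximum acyclic subgraph. An ordering *satisfies* an arc $(v,u)$ if $u$ precedes $v$. For a loopless digraph $H$ with arc weights summing to 1, let $\operatorname{val}(H)\ge\frac12$ be the largest weight satisfied by an ordering. We use two published results, valid for every $\gamma>0$.

- **Fact A** (Guruswami, Manokaran and Raghavendra, 2008). Under UGC, it is NP-hard to distinguish $\operatorname{val}(H)\ge1-\gamma$ from $\operatorname{val}(H)\le\frac12+\gamma$.
- **Fact B** (Bhangale and Khot, 2022). It is NP-hard to approximate $\operatorname{val}(H)$ within a factor $\frac23+\gamma$.

UGC enters only through Fact A.

Call a loopless digraph $G$ *$d$-sparse* if it has at most one arc between any two vertices, out-degrees at most $d$, and in-degrees at most $d^2$. If $G$ has $n$ vertices, let $\operatorname{val}_d(G)$ be the largest number of arcs satisfied by an ordering, divided by $dn$. We give each vertex $d$ *slots*. Each outgoing arc occupies one slot, and the other slots are empty. The next lemma reduces degrees by sampling, in the manner of Trevisan (2001).

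**Lemma 4.** Let $\delta$ be a sufficiently small fixed power of $\frac12$, and put $d=\delta^{-4}$. A randomized polynomial-time algorithm maps $H$ to a $d$-sparse graph $G=(V,A)$ on $n\ge 1/\delta$ vertices. With probability at least $0.9$:

1. $|A|\ge(1-O(\delta))dn$;
2. $|\operatorname{val}_d(G)-\operatorname{val}(H)|=O(\delta)$;
3. some ordering violates at most $100(1-\operatorname{val}(H))dn$ arcs.

The proof is in Appendix A.1.

### 4.2 On the Hardness of Beating One Bit

**Theorem 3.** Assume UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\varepsilon>0$ and every sufficiently large fixed $q$, no polynomial-time algorithm finds, for every data set, a calibrated MoAT with gain at least $\mathrm{OPT}_{\rm cal}-(1-\varepsilon)n$.

*Proof.* In our data, almost every variable is tied to one of its $d$ out-neighbors. If the graph is nearly acyclic, a MoAT pays $\log d$ bits to name that neighbor. We show that if no ordering is much better than random, every calibrated MoAT pays $\log2d$ bits, as though it could not tell out-neighbors from in-neighbors.

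Take $\delta$ small, and put $d=\delta^{-4}$, $Q=2^{1/\delta^2}$ and $\eta=\delta\log(1/\delta)$. Apply Lemma 4 to an instance of Fact A with $\gamma=\delta^3$, and suppose that its conclusions hold. The variables are the vertices of $G$.

*A random forest.* Mark every vertex and every empty slot independently with probability $\delta$. A slot holding $(v,u)$ counts as marked if $u$ is marked. Each unmarked vertex scans its slots cyclically from a uniform starting slot, and selects the first marked one, if there is one. Let $F$ be the set of selected arcs.

Then $F$ is a forest of stars with marked centers, and the expected number of centers is at most $\delta n$. By cyclic symmetry, every arc lies in $F$ with the same probability $\pi$, where
$$\frac{1-2\delta}{d}\le\pi=\frac{(1-\delta)\big(1-(1-\delta)^d\big)}{d}\le\frac1d .$$
In particular, $\mathbb E|F|=\pi|A|\ge(1-O(\delta))n$.

*The data.* The alphabet is $\mathbb F_Q^2$, and any further symbols are unused. Label the arcs by $c_e\in\mathbb F_Q$ so that arcs with the same head have distinct labels. This is possible because $Q\ge d^2$. Draw all $x_v=(y_v,z_v)$ independently and uniformly. Then, for each $e=(v,u)\in F$, overwrite $z_v$ by
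$$z_v=z_u+c_ey_u.\tag{3}$$
Given $F$, every $x_v$ is uniform. A pair joined in $F$ is uniform on the $Q^3$ solutions of (3). Every other pair is independent; for two leaves of one star, this holds because their labels differ.

Each probability used here involves a bounded number of the underlying random bits. We may therefore generate $F$ and the values from two independent $k$-wise independent sample spaces, for a constant $k=k(\delta)$. Listing their points gives a data set of polynomial size. Put
$$B=\pi|A|\log Q-n\log d .$$

*Completeness.* Suppose that $\operatorname{val}(H)\ge1-\delta^3$. Take the ordering from Lemma 4(3), with first vertex $r$. For every satisfied arc $(v,u)$, use the parent weight $(1-\delta)/d$ and the table that is uniform on (3). Give the remaining parent weight, at least $\delta$, to $r$ with the uniform table. All these tables have uniform marginals.

We always have $\phi_v\ge\delta$. When $v$ selects a satisfied arc, $\phi_v\ge(1-\delta)Q/d$. The expected number of such $v$ is at least $\pi|A|-100\delta^3n$. Since $\delta^3\log Q=\delta$, Lemma 2 gives
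$$\mathrm{OPT}_{\rm cal}\ge B-O(\eta n).\tag{4}$$

*Soundness.* For any calibrated model, $s_{uv}=Q^4P_{uv}(x_u,x_v)$. Hence $\mathbb E[s_e\mid F]\le Q$ for $e\in F$, and $\mathbb E[s_e\mid F]=1$ for $e\notin F$. Since $\log\tau$ is concave and monotone, (2) gives
$$\operatorname{gain}(M)\le\pi|A|\log Q+\Psi(w),\qquad\Psi(w)=\mathbb E_F\log\mathbb E_{T\sim\mu_w}Q^{-|F\setminus T|}.$$
The following lemma, proved in Appendix A.2, is the main step. The weights in it are arbitrary, including on pairs that are not arcs of $G$.

**Lemma 5.** If $\operatorname{val}_d(G)\le\frac12+O(\delta)$, then $\Psi(w)\le-n\log2d+O(\eta n)$ for all positive $w$.

Thus $\operatorname{val}(H)\le\frac12+\delta^3$ implies
$$\mathrm{OPT}_{\rm cal}\le B-n+O(\eta n).\tag{5}$$
Choose $\delta$ so that the error terms in (4) and (5) are below $\varepsilon n/4$. Run the supposed learner, evaluate the gain of its output by the Matrix Tree Theorem, and compare it with $B-(1-\varepsilon/2)n$. This decides the problem in Fact A in randomized polynomial time. ∎

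### 4.3 On the Hardness of Beating One Half

**Theorem 4.** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\rho=\frac23$. For every $\varepsilon>0$ there is $c>0$ such that, for every sufficiently large fixed $q$, no polynomial-time algorithm finds, for every data set, a MoAT with gain at least
$$(\rho+\varepsilon)\,\mathrm{OPT}-c\,n\log q .$$
If UGC also holds, the same is true with $\rho=\frac12$.

*Proof.* We build data in which $u$ is a useful predictor of $v$ essentially only when $P_u(x_u)<P_v(x_v)$. The model may let this comparison depend on the values, so we also arrange that doing so does not help.

Let $G$ be $d$-sparse on $n_0$ vertices, with $d$ a power of two. Let $Q$ be the largest power of 16 with $Q^7<q$, and assume $Q\ge d^2$. Identify $\Omega=\mathbb F_Q^4\times\mathbb F_Q^3$ with a proper subset of $\Sigma$. The data use only symbols of $\Omega$, written $x_v=(y_v,z_v)$.

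- Replace each vertex of $G$ by a *cloud* of $Q^2$ variables, indexed by $\mathbb F_Q^2$. Thus $n=n_0Q^2$. Let $t_v$ be the first coordinate of the index of $v$.
- Draw the $y_u$ independently and uniformly. Arrange the index of $u$ and $y_u$ as two vectors $\alpha_u,\beta_u\in\mathbb F_Q^3$. The index supplies their first coordinates, and $y_u$ supplies the other four.
- Each variable $v$ independently chooses a uniform slot of its vertex and a uniform index. If the slot holds an arc, the *source* of $v$ is the variable with that index in the cloud of the arc's head. If the slot is empty, the source is an unobserved dummy, private to $v$, with that index and a fresh uniform $y$.
- If $u$ is the source of $v$, set $z_v=\alpha_u+t_v\beta_u$.

Every $x_v$ is uniform on $\Omega$. The analysis involves the choices and values of only two variables at a time. We may therefore take the choices pairwise independent and, independently of them, the $y$'s 4-wise independent. This gives a data set of polynomial size. Appendix A.3 proves the following.

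**Lemma 6.** For these data, $\big|\mathrm{OPT}-\operatorname{val}_d(G)\,n\log Q\big|=O(n\log2d)$ and $\mathrm{OPT}_{\rm cal}=O(n)$.

We may assume $\rho+\varepsilon\le1$. Obtain $G$ from $H$ by Lemma 4, run the supposed learner, and let $g$ be the gain of its output divided by $n\log Q$. Then
$$(\rho+\varepsilon)\operatorname{val}(H)-\Delta\le g\le\operatorname{val}(H)+\Delta,\qquad\Delta=O\Big(\delta+c+\frac{\log d}{\log Q}\Big).$$
Choose $\delta$ and $c$ small, and then $q$ large, so that $\Delta\le\varepsilon/8$. Since $\operatorname{val}(H)\ge\frac12$, the number $g-\varepsilon/8$ approximates $\operatorname{val}(H)$ within a factor $\rho+\varepsilon/2$. Fact B, or Fact A when $\rho=\frac12$, now gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

Taking $\rho=\frac23$ and $\varepsilon=\frac13$ shows that, for large $q$, an additive error of $\Omega(n\log q)$ is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Lemma 6 also gives an unconditional separation. Take $G$ to be a directed path, with $d=1$ and $q$ large. Then some MoAT gains $\Omega(n\log q)$ bits, while every MoAT with the correct univariate marginals gains only $O(n)$.

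## 5 CONCLUSION

Averaging over all trees leaves an ordering problem inside the parameters. Over large alphabets, and assuming UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, its computational cost is exactly one bit per variable for calibrated models, and half of the leading-order gain for general models. Calibrated models admit a convex training procedure that meets this limit.

Our lower bounds concern worst-case data and learners that output a MoAT. They do not conflict with good performance on benchmarks. They also do not cover binary variables, for which an error of one bit per variable is trivial to achieve. The best achievable error in the binary case remains open.

## A Complete Proofs

### A.1 Proof of Lemma 4

Put $N=|V(H)|\,d/\delta^2$. Replace a vertex of $H$ with out-weight $o$ and in-weight $i$ by $\lceil N(o+\delta i)\rceil+d/\delta$ copies. The total number $n$ of copies satisfies $N\le n\le(1+3\delta)N$. Sample $m=(1-\delta)dN$ arcs independently, each by choosing an arc of $H$ according to its weight and then uniform copies of its endpoints.

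*Degrees.* A given copy is the tail of a sample with probability at most $1/N$, and the head with probability at most $1/(\delta N)$. A given unordered pair of copies is sampled with probability at most $2\delta/(dN)$. Delete every sample for which one of the following holds.

- At least $d$ other samples share its tail. By Chebyshev's inequality, this has probability at most $d/(\delta d)^2=\delta^2$.
- At least $d^2$ other samples share its head. By Markov's inequality, this has probability at most $\delta^3$.
- Another sample joins the same pair. This has probability at most $2\delta$.

The remaining graph $G$ is $d$-sparse. With probability at least $0.99$, only $O(\delta m)$ samples are deleted. This gives part 1.

*Good orderings survive.* Take an optimal ordering of $H$, and keep the copies of each vertex together. Each sample is satisfied with probability $\operatorname{val}(H)$. Markov's inequality gives part 3, and Chebyshev's inequality shows that at least $(\operatorname{val}(H)-\delta)m$ samples are satisfied. Each statement holds with probability at least $0.99$. Hence $\operatorname{val}_d(G)\ge\operatorname{val}(H)-O(\delta)$.

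*No better ordering appears.* Any fixed ordering of the copies satisfies a sample with probability at most $\operatorname{val}(H)$. Indeed, this probability is the expected value of the ordering of $H$ obtained by choosing one random copy of each vertex.

An ordering induces an acyclic orientation of the sampled multigraph, and this orientation determines which samples are satisfied. Two distinct orientations with equal out-degrees differ on a directed cycle. So an acyclic orientation is determined by its out-degrees, which gives the classical bound $\prod_v(\deg v+1)\le(2d+1)^n$ on their number.

By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected maximum over orderings of the satisfied fraction minus its mean is at most
$$2\sqrt{2n\ln(2d+1)/m}=O(\delta).$$
This maximum is nonnegative, because orderings can be reversed. So it is $O(\delta)$ with probability at least $0.99$, which completes part 2. ∎

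### A.2 Proof of Lemma 5

Put $\pi_e=\Pr[e\in F]$. This equals $\pi$ on $A$ and 0 on all other pairs. We may assume $\Psi(w)>-n\log2d$.

**Step 1: we may assume that $\ell$ is close to $\pi$.** We pass to a nearly stationary point, as in Ekeland (1974). Write $w_e=2^{\omega_e}$, and let $\omega^0$ be the given point. Since $\Psi$ is smooth and nonpositive, $\Psi(\omega)-\zeta\|\omega-\omega^0\|_2^2$ has a maximizer for every $\zeta>0$. At the maximizer,
$$\Psi(\omega)\ge\Psi(\omega^0),\qquad\|\nabla\Psi(\omega)\|_2=2\zeta\|\omega-\omega^0\|_2\le2\sqrt{\zeta|\Psi(\omega^0)|}.$$
Taking $\zeta$ small, it suffices to prove the lemma at points with $\|\nabla\Psi\|_1\le\delta n$.

Given $F$, draw a tree $T'$ from the distribution $\mu_F(T)\propto\mu_w(T)Q^{-|F\setminus T|}$. Differentiating gives $\partial\Psi/\partial\omega_e=\Pr[e\in T']-\ell_e$. Also,
$$\Psi=-\log Q\cdot\mathbb E|F\setminus T'|-\mathbb E_F\mathrm{KL}(\mu_F\|\mu_w).$$
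Hence $\mathbb E|F\setminus T'|\le n\log(2d)/\log Q\le\delta n$. It follows that
$$\sum_e\big|\Pr[e\in T']-\pi_e\big|\le\mathbb E|T'\triangle F|=2\,\mathbb E|F\setminus T'|+n-1-\mathbb E|F|=O(\delta n).$$
Together with the gradient bound, and since $\ell_e\le1$ and $\pi_e\le1/d$, this yields
$$\sum_e|\ell_e-\pi_e|=O(\delta n),\qquad\sum_e\ell_e^2\le\frac nd+\sum_e|\ell_e-\pi_e|=O(\delta n).\tag{6}$$

**Step 2: the weighted degrees define an ordering.** Put $W_v=\sum_uw_{uv}$ and $k_{uv}=w_{uv}/W_u+w_{uv}/W_v$. Then $k_e\le2$ and $\sum_ek_e=n$. We compare $k$ with $\ell$ by combining a resistance lower bound with $\sum_e\ell_e=n-1$, an idea used for regular graphs by Nachmias and Peres (2022).

By Cauchy–Schwarz, $\ell_{uv}\ge w_{uv}(g_u-g_v)^2/(g^\top Lg)$ for every nonconstant vector $g$. For $e=uv$, take $g=\mathbf 1_u/W_u-\mathbf 1_v/W_v$. This gives
$$\ell_e\ge\frac{k_e^2}{k_e+2w_e^2/(W_uW_v)}\ge\frac{k_e}{1+k_e/2}.$$
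So $k_e\le2\ell_e$, and then $k_e\le\ell_e+\ell_e^2$. Since $\sum_ek_e>\sum_e\ell_e$, we obtain $\sum_e|k_e-\ell_e|\le2\sum_e\ell_e^2$. By (6),
$$\sum_e|k_e-\pi_e|=O(\delta n).\tag{7}$$

Order the vertices by independent exponential clocks with rates $W_v$. An arc $(v,u)$ is violated with probability $W_v/(W_u+W_v)$. By hypothesis and Lemma 4(1), every ordering violates at least $(\frac12-O(\delta))dn$ arcs. Using (7),
$$\sum_{(v,u)\in A}\frac{w_{uv}}{W_u}=\sum_{(v,u)\in A}k_{uv}\frac{W_v}{W_u+W_v}\ge\pi\sum_{(v,u)\in A}\frac{W_v}{W_u+W_v}-O(\delta n)\ge\Big(\frac12-O(\delta)\Big)n .$$
For an arc $e=(v,u)$, put $\ell'_e=\ell_e-w_e/W_u$. We have shown that
$$\sum_{e\in A}\ell'_e\le\Big(\frac12+O(\delta)\Big)n.\tag{8}$$

**Step 3: the edges of a star share one direction.** Fix $F$, and let $j\le|F|$ be its number of centers. Put $\sigma=1/Q$. Expanding $\prod_{e\in F}(\sigma+(1-\sigma)\mathbf 1[e\in T])$ and applying the transfer current theorem gives
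$$\mathbb E_TQ^{-|F\setminus T|}=\det\big(\sigma I+(1-\sigma)Y_F\big).$$

The vector $\xi_u=L^{1/2}\mathbf 1_u/\sqrt{W_u}$ has unit length, and $\langle\psi_{uv},\xi_u\rangle^2=w_{uv}/W_u$. Split each $\psi_e$ with $e\in F$ into its projection on the span of the $\xi_u$ over all centers $u$, and the orthogonal remainder. This writes $Y_F=Y'+Y''$ with both matrices positive semidefinite, $\operatorname{rank}Y'\le j$, and $\operatorname{tr}Y''\le\sum_{e\in F}\ell'_e$.

Let $1\ge\nu_1\ge\nu_2\ge\cdots\geq0$ be the eigenvalues of $Y_F$. By Weyl's inequality, $\sum_{i>j}\nu_i\le\operatorname{tr}Y''$. The first $j$ eigenvalues contribute at most zero to the log-determinant. For the others, use the tangent bound $\log s\le-\log2d+(2ds-1)/\ln2$ at $s=\sigma+\nu_i$. We get
$$\log\mathbb E_TQ^{-|F\setminus T|}\le-(|F|-j)\Big(\log2d+\frac1{\ln2}\Big)+\frac{2d}{\ln2}\Big(\sigma n+\sum_{e\in F}\ell'_e\Big).$$

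Now average over $F$. We have $\mathbb E(|F|-j)\ge(1-O(\delta))n$ and $2d\sigma\le\delta$. By (8), $2d\,\mathbb E\sum_{e\in F}\ell'_e\le(1+O(\delta))n$. The terms $n/\ln2$ cancel, leaving
$$\Psi\le-n\log2d+O(\delta n\log d)=-n\log2d+O(\eta n).\qquad∎$$

### A.3 Proof of Lemma 6

**Lower bound.** Take an optimal ordering of $G$ and a symbol $\bot\notin\Omega$. Choose $r$ in the first cloud and give it level 0. Give all other variables of the $i$-th cloud level $i$.

For each variable $v$ and each satisfied arc leaving its vertex, give every $u$ in the head's cloud the parent weight $1/(2dQ^2)$. Its kernel sets $z_v=\alpha_u+t_v\beta_u$ and draws $y_v$ uniformly; on symbols outside $\Omega$ the kernel is arbitrary. Give the remaining weight, at least $\frac12$, to $r$ with the uniform kernel on $\Omega$.

By Lemma 3, $\phi_v\ge\frac14$ always. If $v$ chose the slot of a satisfied arc, then $\phi_v\ge\frac12\cdot Q^3/(2dQ^2)=Q/(4d)$. The expected number of such $v$ is $\operatorname{val}_d(G)\,n$. Also $\mathrm{KL}(D_r\|P_r)\le(n_0+1)\log2q=O(n)$, because $q\le(16Q)^7$ and $n=n_0Q^2$. Lemma 2 gives
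$$\mathrm{OPT}\ge\operatorname{val}_d(G)\,n\log(Q/d)-O(n).$$

**Upper bound, Step 1: where gain can come from.** Fix a MoAT and the parent weights of Lemma 1(c). Say that $v$ *descends* if its source is an observed variable $u$ with $P_u(x_u)<P_v(x_v)$. Call distinct variables $u,v$ *twins* if they have the same source and $t_u=t_v$.

Given the source of $v$, at most $d^2Q$ variables can be its twins, and each chooses that source with probability $1/(dQ^2)$. So $v$ has a twin with probability at most $d/Q$. Let $E_v$ be the event that $v$ descends or has a twin.

Fix $u\ne v$ and put $J=Q^7P_{v|u}(x_v\mid x_u)$. We bound the contribution to $\mathbb EJ$ from each of four cases. Each of the first three has probability at most $Q^{-2}$.

1. *$u$ is the source of $v$.* Since $G$ has no 2-cycles, $v$ is not the source of $u$. Conditionally, $(x_u,y_v)$ is uniform, so $(x_u,x_v)$ is uniform on a set $\mathcal R$ of size $Q^{11}$. Since $\sum_{(a,b)\in\mathcal R}P_{v|u}(b\mid a)\le Q^7$, the contribution is at most $Q^{-2}Q^7Q^{-11}Q^7=Q$.

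   Only $Q^6$ values $b$ occur in $\mathcal R$, because the first coordinate of $z_v$ is determined by the indices of $u$ and $v$. If $P_u(a)\ge P_v(b)$, then $P_{v|u}(b\mid a)\le P_{u|v}(a\mid b)$. The latter sums to at most $Q^6$ over $\mathcal R$. So the outcomes in which $v$ does not descend contribute at most $Q^{-2}Q^7Q^{-11}Q^6=1$.

2. *$v$ is the source of $u$.* The pair is again uniform on $Q^{11}$ values, and now $x_u$ takes only $Q^6$ values. The sum of $P_{v|u}$ over these pairs is at most $Q^6$, so the contribution is at most 1.

3. *$u$ and $v$ are twins.* Here $z_v=z_u$, and $y_v$ is uniform given $x_u$. The conditional mean of $J$ is at most $Q^3$, so the contribution is at most $Q$.

4. *None of the above.* The first coordinates of $z_u$ and $z_v$ are determined by the choices of $u$ and $v$. Unconditionally, they are independent and uniform. Given any choices belonging to this case, the other twelve coordinates of $(x_u,x_v)$ are jointly uniform, because either the sources differ or $t_u\ne t_v$. So this case occurs together with any given pair of values with probability at most $Q^{-14}$. The contribution is at most $Q^7Q^{-14}Q^7=1$.

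Averaging over $u$ with weights $\lambda_{vu}$ gives $\mathbb E\phi_v\le2Q+2$ and $\mathbb E[\phi_v(1-\mathbf 1_{E_v})]\le3$. Hence $\mathbb E[\phi_vQ^{-\mathbf 1_{E_v}}]\le6$. By Jensen's inequality, $\mathbb E\log\phi_v\le\Pr[E_v]\log Q+\log6$. Since $(d/Q)\log Q=O(1)$, Lemma 1(c) yields
$$\operatorname{gain}(M)\le\log Q\sum_v\Pr[v\text{ descends}]+O(n).\tag{9}$$
In a calibrated model no variable descends. This proves $\mathrm{OPT}_{\rm cal}=O(n)$.

**Upper bound, Step 2: descents give an ordering of $G$.** Fix a total order $\prec$ on the pairs $(v,a)\in V\times\Omega$ along which $P_v(a)$ is nondecreasing. The *block* of a vertex of $G$ is the product of its cloud with $\Omega$.

Fix an arc of $G$. Choose $v$ uniformly in the tail's cloud, condition on $v$ choosing the slot of this arc, and let $u$ be its source. Put $X=(u,x_u)$ and $X'=(v,x_v)$. If $v$ descends, then $X\prec X'$. The element $X$ is uniform in the head's block and independent of $(v,y_v)$.

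Let $U$ be a fixed subset of the tail's block. Let $f(t,z)$ be the density of $U$ among the elements with $t_v=t$ and $z_v=z$. Then
$$\Pr[X'\in U\mid X]=\frac1Q\sum_{t\in\mathbb F_Q}f(t,\alpha_u+t\beta_u).$$
The vectors $\alpha_u+t\beta_u$ are uniform and pairwise independent. So this conditional probability has mean equal to the density of $U$, and variance at most $1/Q$.

Put $K=Q^{1/4}$, and let $U_1\subset\dots\subset U_K$ be the top segments of the tail's block with densities $1/K,\dots,1$. Let $p(X)$ be the density of the elements above $X$ in that block. These elements lie in some $U_i$ of density at most $p(X)+1/K$. Bounding the deviation for that $U_i$ by the sum of all $K$ absolute deviations gives
$$\Pr[X\prec X']\le\mathbb Ep(X)+\frac1K+\frac K{\sqrt Q}=\mathbb Ep(X)+2Q^{-1/4}.$$

Finally, draw one uniform element from every block independently, and order the vertices of $G$ as $\prec$ orders these elements. This ordering satisfies the fixed arc with probability exactly $\mathbb Ep(X)$. The sum of $\mathbb Ep(X)$ over all arcs is therefore at most $\operatorname{val}_d(G)\,dn_0$. Each cloud has $Q^2$ variables, and each variable chooses a given slot with probability $1/d$. Hence
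$$\sum_v\Pr[v\text{ descends}]\le n\big(\operatorname{val}_d(G)+2Q^{-1/4}\big).$$
Substituting in (9) gives $\mathrm{OPT}\le\operatorname{val}_d(G)\,n\log Q+O(n)$. ∎
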